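\documentclass[reqno,a4paper,11pt]{article}

\usepackage{amssymb,amsmath,amsfonts,amsthm}

\title{Mass transportation with optimal control costs:\\ continuity forces linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\partial}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\Span}{\operatorname{Span}}

\begin{document}

\maketitle

\begin{abstract}
Optimal transport maps for the cost of a controllable Linear Quadratic (LQ) problem are known to be as regular as in the Euclidean case. We prove converses. Consider a complete control-affine system satisfying H\"ormander's condition, and assume that optimal maps between smooth positive densities are continuous for a sequence of time horizons tending to zero. Then, on a dense open set, the control distribution is integrable and Kalman's rank condition holds. If the running cost is carried by a linear subsystem, which may drive an arbitrary nonlinear one, then the whole problem is LQ in a global chart of the universal cover. If the system is controllable, of the form $\dot x=f(x)+Bu$ with $f$ Lipschitz, and the potential grows at most quadratically, then the system is globally feedback linearizable. The rigidity is of a global nature: we exhibit a nonlinear underactuated system whose cost satisfies the strong Ma--Trudinger--Wang condition locally.
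\end{abstract}

\section{Introduction}

Let $\mu_0,\mu_1$ be probability measures on a manifold $M$ and let $c:M\times M\to[0,+\infty]$ be a cost function. A \textit{transport plan} is a probability measure $\gamma$ on $M\times M$ with marginals $\mu_0$ and $\mu_1$, and it is \textit{optimal} if it minimizes
$$
\int_{M\times M}c(x,y)\,d\gamma(x,y).
$$
We call $T:M\to M$ an \textit{optimal transport map} if $(Id\times T)_\sharp\mu_0$ is an optimal plan. For the quadratic cost in $\R^n$, such maps are gradients of convex functions \cite{brenier91,mccann95}, and their regularity was established by Caffarelli \cite{caffarelli92}. For a general smooth cost, regularity is governed by a fourth order condition introduced by Ma, Trudinger and Wang \cite{mtw05}, whose weak form (A3w) was shown to be necessary by Loeper \cite{loeper09}.

We ask which control systems give rise to continuous optimal maps. Let $M$ be connected, of dimension $n$ and without boundary, let $X_0,\dots,X_m$ be smooth vector fields on $M$, and consider the system
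\begin{equation}\label{system}
\dot x=X_0(x)+\sum_{i=1}^m u_iX_i(x),\qquad u\in\R^m,
\end{equation}
together with the Lagrangian
\begin{equation}\label{lagrangian}
L(x,u)=\frac12|u|^2+V(x),
\end{equation}
where $V:M\to[0,+\infty)$ is smooth. The cost with horizon $t>0$ is
\begin{equation}\label{cost}
c_t(x,y):=\inf\left\{\int_0^tL(x(s),u(s))\,ds\ \Big\vert\ u\in L^2\bigl([0,t];\R^m\bigr),\ x(0)=x,\ x(t)=y\right\},
\end{equation}
with $\inf\emptyset=+\infty$.

Existence and uniqueness of optimal maps for such costs were studied in \cite{al09,fr10}. When (\ref{system}) is linear and controllable and $V$ is quadratic, Hindawi, Pomet and Rifford \cite{hpr11} proved that the optimal map is the gradient of a convex function up to a linear change of variables, so that Caffarelli's theory applies. See also \cite{cgp17}, and \cite{rs26} for potentials of any sign. The Ma--Trudinger--Wang condition for fully actuated mechanical actions is studied in \cite{lee10,lm11}. For nonlinear underactuated systems with drift, we know of no earlier result deciding whether optimal maps are always continuous.

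We show that, in large classes of systems, the linearity assumed in \cite{hpr11} is a \textit{consequence} of the continuity of optimal maps. For example, take any nonlinear system $\dot z=h(z,w)$, with $z\in\R^k$ and $w\in\R^m$, and penalize the variation of its input through $\frac12\int|\dot w|^2$. Assume only completeness and H\"ormander's condition. Then optimal maps in the variables $(z,w)$ are continuous for all small horizons if and only if a diffeomorphism of $\R^{k+m}$ turns the problem into an LQ problem. The proofs show that (A3w) implies the Lie bracket relations of the classical linearization theory \cite{jr80,krener73,nvds90}.

Section \ref{RESULTS} contains the statements. In Section \ref{SPRE}, the continuity of optimal maps is turned into a concavity property of controllability Gramians. The three theorems are proved in Sections \ref{SPROOF1}, \ref{SPROOF2} and \ref{SPROOF3}. Section \ref{SEX} is devoted to examples, and Section \ref{SCOM} to comments on the hypotheses and on the origin of the tools.

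\section{Main results}\label{RESULTS}

\subsection{Preliminaries on control-affine systems}

We write $X^e=\sum_{i\geq1}e_iX_i$ for $e\in\R^m$, and $A^*$ for the transpose of $A$. For $1\leq i\leq m$ and $j,k\geq0$, set
$$
Y_i^k:=(\ad X_0)^kX_i,\qquad D_j(x):=\Span\bigl\{Y_i^k(x)\,\vert\,1\leq i\leq m,\ k<j\bigr\}.
$$
Thus $D_0=\{0\}$ and $D_1$ is the control distribution. For a linear system, $D_n=TM$ is Kalman's condition. Unless otherwise stated, the following is assumed throughout.
\begin{itemize}
\item[(H1)] The Lie algebra generated by the $Y_i^k$ spans $T_xM$ at every $x\in M$.
\item[(H2)] For every compact $K\subset M$ and all $t,R>0$, the trajectories of (\ref{system}) which start or end in $K$, with $\|u\|_{L^2(0,t)}\leq R$, exist on $[0,t]$ and remain in a common compact set.
\end{itemize}

The end-point map $\End_t:(x,u)\mapsto x(t)$ is smooth. A control $u$, or its trajectory from $x$, is \textit{regular} if $\p_u\End_t(x,u)$ is onto. Suppose that this trajectory is an integral curve of a time-dependent field $\tilde X_s=X_0+\sum_l\kappa_l(s,\cdot)X_l$, with flow $F_s$. One may take $\kappa=u(s)$, or a feedback. Define $b(s):\R^m\to T_xM$ by its columns
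\begin{equation}\label{defb}
b_i(s):=(d_xF_s)^{-1}X_i\bigl(F_s(x)\bigr).
\end{equation}
A feedback does not change the reachable set of the linearized system. So, for any choice of $\kappa$, the trajectory is regular if and only if the vectors $b_i(s)$, $s\in[0,t]$, span $T_xM$. If $\kappa$ is smooth, then
\begin{equation}\label{defZ}
b_i^{(k)}(s)=(d_xF_s)^{-1}Z_i^k\bigl(s,F_s(x)\bigr),\qquad\text{where}\quad Z_i^k:=\bigl(\p_s+\ad\tilde X_s\bigr)^kX_i.
\end{equation}

The cost $c_t$ may be infinite or discontinuous. We denote by $c_t^+$ its upper semicontinuous envelope on $M\times M$. The following facts are classical.

\begin{proposition}\label{PROPclassical}
\textup{(a)} Under \textup{(H2)} alone, $c_t$ is lower semicontinuous and the infimum in \textup{(\ref{cost})} is attained when it is finite. The action of any regular trajectory from $x$ to $y$ is at least $c_t^+(x,y)$.

\textup{(b)} For a fixed initial point, or a fixed final point, regular controls are dense in $L^2$.
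\end{proposition}

\begin{proof}
Assertion (a) follows from weak compactness in $L^2$ and the implicit function theorem. For (b), by time reversal it suffices to fix the initial point $x$. Let $F^u_s$ be the flow of the control $u$ and let $R(u)$ be the span of the vectors (\ref{defb}). In a given open set of controls, the subset $\mathcal U$ where $\dim R$ is maximal is open, and $R$ is continuous on it. Let $\mathcal S$ be the space of vector fields $Z$ such that $(d_xF^u_s)^{-1}Z(F_s^u(x))\in R(u)$ for all $u\in\mathcal U$ and all $s$. It contains $X_1,\dots,X_m$. Let $Z\in\mathcal S$ and differentiate in $s$ along smooth controls. Any $u$ is an $L^2$ limit of smooth controls with a prescribed value $e$ at time $s$, so $[X_0+X^e,Z]\in\mathcal S$ for all $e$. By (H1), $R(u)=T_xM$ on $\mathcal U$.
\end{proof}

The next definition is adapted from \cite{frv11}. It involves no coordinates and no convexity of supports.

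\begin{definition}
The cost $c_t$ has the \textit{transport continuity property} (TCP) if there is a continuous optimal transport map between any two probability measures on $M$ which have smooth positive densities and admit a plan of finite cost.
\end{definition}

\subsection{The general case}

\begin{theorem}\label{THM1}
Assume that $c_{t_k}$ satisfies \textup{(TCP)}, or merely \textup{(A3w)}, for a sequence $t_k\to0$. Then there is a dense open set $\Omega\subset M$ on which all the $D_j$ have locally constant rank and
\begin{equation}\label{bracketsTHM1}
[D_1,D_j]\subset D_j\quad\forall j\geq1,\qquad D_n=TM.
\end{equation}
In particular, the control distribution is integrable on $\Omega$. Moreover, every trajectory starting in $\Omega$ with a smooth control is regular on every interval $[0,t]$.
\end{theorem}

Condition (A3w) is recalled in Definition \ref{DEFA3w}.

\subsection{The case of a linear factor}

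We say that the problem has a \textit{linear factor} if there is a smooth map $w:M\to\R^d$ such that, along all trajectories,
\begin{equation}\label{factor}
\dot w=A_0w+B_0u,\qquad\text{and}\qquad V=\frac12\langle w,Ww\rangle.
\end{equation}
Here $(A_0,B_0)$ is controllable, $B_0$ is injective and $W$ is symmetric non-negative. Controllable LQ problems with independent inputs correspond to $w(x)=x$. In general the other variables may obey arbitrary nonlinear equations. The example of the introduction has $A_0=0$, $B_0=I_m$ and $W=0$.

\begin{theorem}\label{THM2}
Assume that the problem has a linear factor and that $M$ is simply connected. Then the following assertions are equivalent.
\begin{itemize}
\item[\textup{(i)}] $c_{t_k}$ satisfies \textup{(TCP)} for a sequence $t_k\to0$.
\item[\textup{(ii)}] $c_{t_k}$ satisfies \textup{(A3w)} for a sequence $t_k\to0$.
\item[\textup{(iii)}] There is a diffeomorphism $M\to\R^n$ which makes $w$ affine and transforms \textup{(\ref{system})} into
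$$
\dot x=Ax+a+Bu,
$$
with $a\in\R^n$ and $(A,B)$ controllable.
\item[\textup{(iv)}] $c_t$ satisfies \textup{(TCP)} for every $t>0$, and the corresponding optimal maps are smooth diffeomorphisms.
\end{itemize}
If $M$ is not simply connected, each of \textup{(i)} and \textup{(ii)} implies \textup{(iii)} for the universal cover.
\end{theorem}

Thus, if (iii) fails on the universal cover, then for \textit{every} sufficiently small $t$ there are smooth positive densities, with finite transport cost, for which no optimal plan is induced by a continuous map.

\subsection{The Lipschitz case}

In the last result no linear factor is given, and all the equations may be coupled.

\begin{theorem}\label{THM3}
Consider on $\R^n$ the system $\dot x=f(x)+Bu$, where $f$ is smooth and globally Lipschitz and $B$ is injective, and let $0\leq V(x)\leq C(1+|x|^2)$. Assume that the system is controllable in every positive time, and that $c_{t_k}$ satisfies \textup{(TCP)} for a sequence $t_k\to0$. Then, in suitable linear coordinates split into blocks $x=(x_1,\dots,x_r)$, the system reads
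\begin{equation}\label{triangular}
\left\{
\begin{array}{l}
\dot x_1=u+f_1(x_1,\dots,x_r),\\
\dot x_i=A_i\,x_{i-1}+f_i(x_i,\dots,x_r),\qquad 2\leq i\leq r,
\end{array}
\right.
\end{equation}
with constant surjective matrices $A_i$. Consequently, a diffeomorphism of $\R^n$ and a feedback $u=v+k(x)$ transform it into a controllable linear system.
\end{theorem}

\section{Preliminaries in optimal transport theory}\label{SPRE}

We begin with a version of Loeper's two-target argument \cite{loeper09} which requires no regularity of the cost.

\begin{lemma}\label{LEMtwo}
Assume that $c=c_t$ satisfies \textup{(TCP)}. Let $U,O\subset M$ be relatively compact open sets, and let $x\in U$, $y_0\in O$, $y_1\notin\overline O$. Assume that $c^+$ is finite on $\overline U\times\{y_0,y_1\}$. Then there is $y\in\p O$ such that, for every $x'\in U$, there is $i\in\{0,1\}$ with
\begin{equation}\label{twotarget}
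c(x,y)+c(x',y_i)\leq c^+(x,y_i)+c^+(x',y).
\end{equation}
\end{lemma}

\begin{proof}
Fix a Riemannian metric. Let $\alpha$ be a probability measure whose density is smooth, and positive exactly on $U$. Let $\nu$ be a probability measure with smooth positive density such that $\int c(z,e^{tX_0}(z))\,d\nu(z)<\infty$; it exists since the integrand is locally bounded. Let $\alpha_k,\beta^0_k,\beta_k^1$ be smooth probability measures supported in the balls of radius $1/k$ centered at $x,y_0,y_1$ respectively. Set
$$
\mu_0^k=\Bigl(1-\frac1k\Bigr)\frac{9\alpha_k+\alpha}{10}+\frac1k\,\nu,\qquad
\mu_1^k=\Bigl(1-\frac1k\Bigr)\frac{\beta_k^0+\beta_k^1}{2}+\frac1k\,(e^{tX_0})_\sharp\nu .
$$
The cost is bounded near $\overline U\times\{y_0,y_1\}$. So for $k$ large there is a plan of finite cost, and hence a continuous optimal map $T_k$. An optimal plan of finite cost for a non-negative lower semicontinuous cost is concentrated on a $c$-cyclically monotone set \cite[Theorem 3.2]{ap03}. Therefore
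\begin{equation}\label{monotone}
c(z,T_kz)+c(z',T_kz')\leq c^+(z,T_kz')+c^+(z',T_kz)
\end{equation}
for $z,z'$ in a set of full measure. By semicontinuity and the continuity of $T_k$, this holds for all $z,z'\in M$.

For $k\geq10$, we have $\mu_0^k(B(x,1/k))>0.8$ and $\mu^k_1(B(y_i,1/k))>0.4$. So the connected set $T_k(B(x,1/k))$ meets both balls $B(y_i,1/k)$, and for $k$ large there is $x_k\in B(x,1/k)$ with $T_kx_k\in\p O$. After extraction, $T_kx_k\to y\in\p O$.

Let $x'\in U$. The $\mu_0^k$-mass of any fixed neighborhood of $x'$ stays away from zero, whereas $\mu^k_1$ gives mass at most $1/k$ to the complement of $B(y_0,1/k)\cup B(y_1,1/k)$. So there are points $x_k'\to x'$ with $T_kx_k'$ in one of these two balls. Apply (\ref{monotone}) to $x_k,x_k'$ and pass to the limit along a subsequence on which $T_kx'_k\to y_i$.
\end{proof}

\begin{definition}\label{DEFA3w}
A pair $(x,y)$ is \textit{smooth} for $c$ if $c$ is finite and smooth near $(x,y)$, with non-degenerate mixed Hessian. The map $y'\mapsto-d_xc(x,y')$ then has a local inverse $p\mapsto\mathsf y(p)$ near $\bar p=-d_xc(x,y)$. In a chart around $x$, we set $S(p):=\nabla_x^2c(x,\mathsf y(p))$. The cost satisfies (A3w) if, at every smooth pair,
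\begin{equation}\label{A3w}
\frac{d^2}{d\sigma^2}\Big\vert_{\sigma=0}S(\bar p+\sigma\eta)(\xi,\xi)\leq0\qquad\text{whenever }\ \xi\in T_xM,\ \eta\in T_x^*M,\ \eta(\xi)=0.
\end{equation}
\end{definition}

A change of chart adds to $S$ a linear function of $p$, so (\ref{A3w}) is intrinsic. It is unaffected by multiplying $c$ by a positive constant, or by adding to it a smooth function of $x$ or of $y$. The next lemma is the local form of Loeper's criterion.

\begin{lemma}\label{LEMloeper}
Let $(x,\bar y)$ be a smooth pair, and let $U\times U'$ be a neighborhood of it on which $c$ is smooth. Assume that, for every open set $O\Subset U'$, every $y_0\in O$ and every $y_1\in U'\setminus\overline O$, there is $y\in\p O$ with
\begin{equation}\label{loeper}
c(x,y)-c(x',y)\leq\max_{i=0,1}\bigl\{c(x,y_i)-c(x',y_i)\bigr\}\qquad\forall x'\in U.
\end{equation}
Then \textup{(\ref{A3w})} holds at $(x,\bar y)$. In particular, \textup{(TCP)} implies \textup{(A3w)}.
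\end{lemma}

\begin{proof}
Let $\eta\neq0$ and $\eta(\xi)=0$. For $\sigma>0$ small, take $p_0=\bar p-\sigma\eta$, $p_1=\bar p+\sigma\eta$, $y_i=\mathsf y(p_i)$ and $O=\mathsf y(B(p_0,\sigma|\eta|))$. We obtain $y=\mathsf y(p)$ with $|p-p_0|=\sigma|\eta|$. Expanding (\ref{loeper}) to first order at $x'=x$ shows that $p\in[p_0,p_1]$, so $p=\bar p$.

For $x'=x+\varepsilon\xi+\varepsilon^2\xi'$ and $q\in\{p_0,\bar p,p_1\}$, we have
$$
c(x,\mathsf y(q))-c(x',\mathsf y(q))=\varepsilon\,\bar p(\xi)+\varepsilon^2\Bigl(q(\xi')-\frac12S(q)(\xi,\xi)\Bigr)+o(\varepsilon^2).
$$
Choose $\xi'$ so that the coefficients of $\varepsilon^2$ agree for $q=p_0$ and $q=p_1$. The maximum in (\ref{loeper}) is then an average up to $o(\varepsilon^2)$, whence $2S(\bar p)(\xi,\xi)\geq S(p_0)(\xi,\xi)+S(p_1)(\xi,\xi)$. The last assertion follows from Lemma \ref{LEMtwo}.
\end{proof}

We now express $S$ through a Gramian. The rest of this section does not use (H1). The Hamiltonian of the problem is
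$$
H(x,p)=p(X_0)+\frac12\sum_{i=1}^mp(X_i)^2-V(x).
$$

\begin{lemma}\label{LEMgram}
Let $N\subset M$ be open and let $\phi$ be a smooth solution of $\p_s\phi+H(x,d_x\phi)=0$ on $[0,t]\times N$. Let $\gamma:[0,t]\to N$ be an integral curve of $\tilde X_s=X_0+\sum_l(X_l\phi_s)X_l$, going from $x$ to $y$. Assume that $\gamma$ is regular. Assume also that, for some $R$ larger than the action of $\gamma$, all trajectories starting near $x$ with action less than $R$ remain in $N$. With $b$ given by \textup{(\ref{defb})}, set
$$
\Gamma(\zeta,\zeta'):=\int_0^t\bigl\langle b(s)^*\zeta,b(s)^*\zeta'\bigr\rangle\,ds\qquad\forall\zeta,\zeta'\in T_x^*M.
$$
Then $\Gamma$ is positive definite, $(x,y)$ is a smooth pair for $c_t$, and
$$
-d_xc_t(x,y)=d\phi_0(x),\qquad\nabla^2_xc_t(x,y)=\Gamma^{-1}-\nabla^2\phi_0(x).
$$
\end{lemma}

\begin{proof}
The positivity of $\Gamma$ expresses the regularity of $\gamma$. Along a trajectory in $N$ from $x'$ to $y'$, put $v_l=u_l-X_l\phi_s$. The Hamilton--Jacobi equation gives
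\begin{equation}\label{calibration}
\int_0^tL\,ds=\phi_t(y')-\phi_0(x')+\frac12\|v\|^2_{L^2}.
\end{equation}
Let $\mathcal E(x',v)$ be the image by $F_t^{-1}$ of the end-point of $\dot x=\tilde X_s+X^{v}$, $x(0)=x'$. In a chart around $x$, the map $\mathcal E$ is smooth near $(x,0)$, with differential $(\xi,v)\mapsto\xi+\int_0^tb\,v\,ds$ at that point.

As $\p_v\mathcal E$ is onto, any pair $(x',y')$ close to $(x,y)$ is joined by a trajectory with $v$ small. Hence the minimizers for this pair stay in $N$ and, by (\ref{calibration}), have $v$ small. They solve
$$
v=\p_v\mathcal E(x',v)^*\lambda,\qquad\mathcal E(x',v)=F_t^{-1}(y')
$$
with a small multiplier $\lambda$. The linearization $(v,\lambda)\mapsto(v-b^*\lambda,\int bv)$ of this system is invertible. So the minimizer is unique and depends smoothly on $(x',y')$. To first order it equals $b^*\Gamma^{-1}\delta$, where $\delta=F_t^{-1}(y')-x'$. Therefore
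$$
c_t(x',y')=\phi_t(y')-\phi_0(x')+\frac12\Gamma^{-1}(\delta,\delta)+O\bigl(|x'-x|^3+|y'-y|^3\bigr),
$$
and the lemma follows.
\end{proof}

Given $\eta\in T_x^*M\setminus\{0\}$, we define the \textit{reduced Gramian}
\begin{equation}\label{reduced}
G(\zeta,\zeta'):=\Gamma(\zeta,\zeta')-\frac{\Gamma(\zeta,\eta)\,\Gamma(\zeta',\eta)}{\Gamma(\eta,\eta)}.
\end{equation}

\begin{corollary}\label{CORconcave}
Assume that $c_t$ satisfies \textup{(A3w)}. For $\sigma$ in an interval $I$, let $\phi^\sigma,\gamma^\sigma$ be as in Lemma \textup{\ref{LEMgram}}, with the same initial point $x$. Suppose that $\phi_0^\sigma=\psi+\sigma\chi$, with $\eta:=d\chi(x)\neq0$, and let $G^\sigma$ be the corresponding reduced Gramian. Then, for every $\zeta\notin\R\eta$, the positive function $\sigma\mapsto1/G^\sigma(\zeta,\zeta)$ is concave on $I$.
\end{corollary}

\begin{proof}
The curve $\gamma^\sigma$ is the projection of the Hamiltonian trajectory issued from $p_\sigma=d\psi(x)+\sigma\eta$, so $\gamma^\sigma(t)$ is continuous in $\sigma$. By Lemma \ref{LEMgram}, locally in $\sigma$, we have $\gamma^\sigma(t)=\mathsf y(p_\sigma)$, and $S(p_\sigma)$ differs from $(\Gamma^\sigma)^{-1}$ by an affine function of $\sigma$. So $(\Gamma^\sigma)^{-1}(\xi,\xi)$ is concave in $\sigma$ whenever $\eta(\xi)=0$. By duality,
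$$
\frac1{G^\sigma(\zeta,\zeta)}=\min\bigl\{(\Gamma^\sigma)^{-1}(\xi,\xi)\,\vert\,\eta(\xi)=0,\ \zeta(\xi)=1\bigr\},
$$
and a minimum of concave functions is concave.
\end{proof}

\section{Proof of Theorem \ref{THM1}}\label{SPROOF1}

A covector $\lambda\in T_x^*M$ generates the normal extremal $\lambda(s)=e^{s\vec H}(\lambda)$, with control $u_i(s)=\lambda(s)(X_i)$. Denote by $Z_i^k(\lambda)\in T_xM$ the vectors $b_i^{(k)}(0)$ given by (\ref{defZ}) with $\kappa=u(s)$. They are smooth in $\lambda$. They are also polynomial on each fiber, since the derivatives of $u$ at $0$ are iterated Poisson brackets of fiberwise polynomial functions.

Following \cite{abr18}, we call $\lambda$ \textit{ample} if the $Z_i^k(\lambda)$ span $T_xM$. Its trajectory is then regular on every interval $[0,t]$. An affine line of $T_x^*M$ through an ample covector contains only finitely many covectors which are not ample.

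To find ample covectors we use the following theorem of Barilari and Boarotto \cite{bb18}: under (H1) and (H2), and for a smooth potential $V$ bounded from below, $c_t(x,\cdot)$ is smooth on a dense open subset of the interior of $\{c_t(x,\cdot)<+\infty\}$.

\begin{lemma}\label{LEMample}
The set of points of $M$ which carry an ample covector is open and dense.
\end{lemma}

\begin{proof}
Openness is clear. Let $N$ be a coordinate neighborhood and $x\in N$.

We first find regular normal extremals over $N$. Choose $t$ so small that the zero control from $x$ has action less than $1$, and that all trajectories from $x$ with action less than $1$ stay in $N$. By Proposition \ref{PROPclassical} and the theorem just quoted, $c_t(x,\cdot)$ is smooth and less than $1$ on a nonempty open set. For $y$ in this set, an optimal control is a local minimizer of $u\mapsto\int L-c_t(x,\End_t(x,u))$. It therefore comes from a normal extremal with final covector $d_yc_t(x,y)$. Thus
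$$
y\longmapsto e^{-t\vec H}\bigl(d_yc_t(x,y)\bigr)\in T_x^*M
$$
is a smooth right inverse of the exponential map at $x$. The latter factors through $\End_t(x,\cdot)$, so these optimal controls are regular. As regularity is an open property, there is a nonempty open set $\mathcal O\subset T^*N$ of covectors whose trajectories on $[0,t]$ are regular and contained in $N$.

Let $\rho$ be the maximal rank of the family $\{Z_i^k(\lambda)\}_{i,k}$ for $\lambda\in T^*N$, and suppose that $\rho<n$. Let $\Delta(\lambda)$ be a $\rho\times\rho$ minor of this family which is not identically zero. After shrinking $N$, the function $\Delta$ is a nonzero polynomial on every fiber. Take $t$ and $\mathcal O$ as above for this smaller $N$. The function
$$
g(s,\lambda):=\Delta\bigl(e^{s\vec H}(\lambda)\bigr),\qquad(s,\lambda)\in(0,t)\times\mathcal O,
$$
then vanishes nowhere to infinite order.

We claim that, for almost every $\lambda$, the function $g(\cdot,\lambda)$ has no zero of infinite order. Suppose that $s$ is such a zero. Among the derivatives $\p_s^k\p_\lambda^\alpha g$ which are nonzero at $(s,\lambda)$, choose one with $|\alpha|$ minimal. Then $|\alpha|\geq1$, and we write $\p_\lambda^\alpha=\p_{\lambda_l}\p_\lambda^{\alpha'}$. At $(s,\lambda)$, the function $h=\p_s^k\p_\lambda^{\alpha'}g$ satisfies $h=\p_sh=0$ and $\p_{\lambda_l}h\neq0$. So $\lambda$ is a critical value of the projection of the hypersurface $\{h=0,\ dh\neq0\}$ to $\mathcal O$. There are countably many possible $h$, and the claim follows from Sard's Theorem.

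Take $\lambda\in\mathcal O$ as in the claim. The space $\mathcal F(s)=\Span\{b_i^{(k)}(s)\}_{i,k}$ has dimension at most $\rho$, because $d_xF_s\,b_i^{(k)}(s)=Z_i^k(\lambda(s))$. If its dimension were smaller at some $s\in(0,t)$, any exterior product of $\rho$ of the functions $b_i^{(k)}$ would vanish to infinite order at $s$, and so would $g(\cdot,\lambda)$. Hence $\mathcal F(s)$ has constant dimension $\rho$. Being stable under differentiation, it does not depend on $s$. This contradicts the regularity of the trajectory, so $\rho=n$.
\end{proof}

By Lemma \ref{LEMloeper}, we may assume that every $c_{t_k}$ satisfies (A3w). Let $\Omega$ be the dense open set of points which carry an ample covector and near which $D_1,\dots,D_{n+1}$ have constant rank. On $\Omega$ we have $D_j=D_n$ for all $j\geq n$.

We prove $[D_1,D_j]\subset D_j$ by induction, the case $j=0$ being trivial. Let $j\geq1$ and assume it on $\Omega$ for smaller indices. For any smooth $\kappa$, an induction on $k$ in (\ref{defZ}) gives, on $\Omega$,
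\begin{equation}\label{Zmod}
Z_i^k\equiv Y_i^k\mod D_k\quad(k<j),\qquad
Z_i^j\equiv Y_i^j+\sum_{l=1}^m\kappa_l\,[X_l,Y_i^{j-1}]\mod D_j.
\end{equation}
Fix $x\in\Omega$, an ample $p\in T_x^*M$, and $\zeta\in T_x^*M$ vanishing on $D_j(x)$. Let $\eta\in T^*_xM$ be such that $e:=(\eta(X_l))_{l}\neq0$. We show that
\begin{equation}\label{beta}
\beta:=\Bigl(\zeta\bigl([X^e,Y_i^{j-1}](x)\bigr)\Bigr)_{1\leq i\leq m}=0 .
\end{equation}

Suppose that $\beta\neq0$; then $\zeta\notin\R\eta$. Let $I$ be a compact interval such that $p+\sigma\eta$ is ample for all $\sigma\in I$. In a small chart $N$ centered at $x$, take for $\phi_0^\sigma$ the linear function $p+\sigma\eta$. For $t$ small, uniformly in $\sigma\in I$, the method of characteristics provides a smooth solution $\phi^\sigma$ of the Hamilton--Jacobi equation on $[0,t]\times N$, and the hypotheses of Lemma \ref{LEMgram} hold with $R=1$.

Apply (\ref{Zmod}) with $\kappa_l=X_l\phi^\sigma_s$, for which $\kappa_l(0,x)=p(X_l)+\sigma e_l$. We obtain
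$$
b(s)^*\eta=e+O(s),\qquad b(s)^*\zeta=\frac{s^j}{j!}(\beta_0+\sigma\beta)+O(s^{j+1}),
$$
where $\beta_0\in\R^m$ depends neither on $\sigma$ nor on $I$. Consequently
$$
\lim_{t\to0}\frac{(j!)^2}{t^{2j+1}}\,G^\sigma(\zeta,\zeta)=Q(\sigma):=\frac{|\beta_0+\sigma\beta|^2}{2j+1}-\frac{\langle\beta_0+\sigma\beta,e\rangle^2}{(j+1)^2|e|^2}.
$$
Since $(j+1)^2>2j+1$, the polynomial $Q$ has degree two and a positive leading coefficient. So $1/Q$ is positive and strictly convex for large $\sigma$, and we may choose $I$ in that region. But Corollary \ref{CORconcave}, applied at the times $t_k$, shows that $1/Q$ is a pointwise limit of concave functions on $I$. This contradiction proves (\ref{beta}).

As $\eta$ varies, the vectors $e$ span the orthogonal complement of $\{e'\,\vert\,X^{e'}(x)=0\}$. If $X^{e'}(x)=0$, then $[X^{e'},Y_i^{j-1}](x)\in D_1(x)$, because $D_1$ has constant rank near $x$. Hence $[X_l,Y_i^{j-1}](x)\in D_j(x)$ for all $l,i$. This completes the induction.

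We now know that $Z_i^k\equiv Y_i^k$ modulo $D_k$ on $\Omega$, for every $k$ and every smooth control. So at $x\in\Omega$ the vectors $b_i^{(k)}(0)$ span $D_n(x)$, whatever the control. The existence of an ample covector gives $D_n(x)=T_xM$, and then every smooth control from $x$ is regular. \qed

\section{Proof of Theorem \ref{THM2}}\label{SPROOF2}

Optimal trajectories of the linear factor lift to optimal trajectories in $M$, however large their controls are. Corollary \ref{CORconcave} will therefore apply with $I=\R$, where a positive concave function is constant. This is the idea of the following proposition, which does not use (H1).

\begin{proposition}\label{PROPrigid}
Assume that the problem has a linear factor, that $V=0$, and that $c_{t_k}$ satisfies \textup{(A3w)} for a sequence $t_k\to0$. Let $\Omega$ be an open set such that every trajectory starting in $\Omega$ with a smooth control is regular on every $[0,t]$. Then all the vector fields $Y_i^k$ commute on $\Omega$.
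\end{proposition}

\begin{proof}
For $q\in\R^d$, set $u_q(s)=B_0^*e^{-sA_0^*}q$. The function
$$
\phi_s(x)=\bigl\langle e^{-sA_0^*}q,w(x)\bigr\rangle-\frac12\int_0^s|u_q|^2
$$
solves the Hamilton--Jacobi equation on $\R\times M$, and $(X_l\phi_s)_l=u_q(s)$. Fix $x\in\Omega$ and $q$ with $B_0^*q\neq0$. Write $e(s):=u_q(s)$ and $\eta:=\langle q,d_xw\rangle\neq0$. For $\sigma\in\R$, let $b^\sigma$ be the map (\ref{defb}) associated with the control $\sigma e(\cdot)$, and let $G_t^\sigma$ be its reduced Gramian on $[0,t]$.

Corollary \ref{CORconcave} applies with $N=M$ and $I=\R$, so $1/G^\sigma_{t_k}(\zeta,\zeta)$ is constant in $\sigma$ for $\zeta\notin\R\eta$. By polarization,
\begin{equation}\label{Gconstant}
G^\sigma_{t_k}=G^0_{t_k}\qquad\forall k,\quad\forall\sigma\in\R.
\end{equation}

Call a smooth function of $(\sigma,t)$ \textit{rigid} if its Taylor series at $t=0$ does not depend on $\sigma$. Our aim is to show that $b^\sigma(t)$ is rigid. For $\zeta\in T_x^*M$, set
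$$
\beta_\zeta(t)=b^\sigma(t)^*\zeta,\qquad
\lambda_\zeta(t)=\frac{\int_0^t\langle\beta_\zeta,e\rangle}{\int_0^t|e|^2},\qquad
r_\zeta=\beta_\zeta-\lambda_\zeta\,e.
$$
These functions and $G^\sigma_t$ are smooth up to $t=0$, since $e(0)\neq0$. By (\ref{Gconstant}), $G$ is rigid.

By (\ref{factor}), $d_xw\circ b^\sigma(s)=e^{-sA_0}B_0$. So if $\zeta=\langle q',d_xw\rangle$, then $\beta_\zeta=u_{q'}$ is independent of $\sigma$. In particular $\beta_\eta=e$, and differentiating (\ref{reduced}) in $t$ gives
\begin{equation}\label{derivG}
\p_tG^\sigma_t(\zeta,\zeta')=\bigl\langle r_\zeta(t),r_{\zeta'}(t)\bigr\rangle.
\end{equation}
All these scalar products are therefore rigid.

Since $B_0^*$ is onto, there are $q_2,\dots,q_m$ whose images by $B_0^*$ form a basis of $e(0)^\perp$. Let $r_l$ be the function $r_\zeta$ associated with $\zeta=\langle q_l,d_xw\rangle$. It is independent of $\sigma$, and $r_l(0)=B_0^*q_l$. For $t$ small, $r_2(t),\dots,r_m(t)$ thus span a hyperplane of $\R^m$, with a smooth unit normal $\nu(t)$ independent of $\sigma$.

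Let $\zeta$ be arbitrary. By (\ref{derivG}), the orthogonal projection of $r_\zeta$ on this hyperplane is rigid, and so is $|r_\zeta|^2$. Hence $\langle r_\zeta,\nu\rangle^2$ is rigid. As $\R[[t]]$ is an integral domain, the Taylor series of $\langle r_\zeta,\nu\rangle$ takes at most two values as $\sigma$ varies. Its coefficients are continuous in $\sigma$, so it is constant. Thus $r_\zeta$ is rigid. Next,
$$
\Bigl(\int_0^t|e|^2\Bigr)\p_t\lambda_\zeta=\langle r_\zeta,e\rangle,
$$
and $\lambda_\zeta(0)$ is independent of $\sigma$ because $b^\sigma(0)$ is. So $\lambda_\zeta$ is rigid, and so is $\beta_\zeta=r_\zeta+\lambda_\zeta e$. We have proved that $b^\sigma$ is rigid.

We deduce by induction on $k$ that $[X_l,Y_i^k]=0$ on $\Omega$. If this holds for smaller exponents, then (\ref{defZ}) gives $Z_i^k=Y_i^k$ on $\Omega$, and
$$
(b^\sigma_i)^{(k+1)}(0)=Y_i^{k+1}(x)+\sigma\,[X^{e(0)},Y_i^k](x).
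$$
The last bracket vanishes by rigidity. Here $x\in\Omega$ and $e(0)\in\R^m\setminus\{0\}$ are arbitrary, which completes the induction. Finally, the Jacobi identity
$$
[Y_l^{h+1},Y_i^k]=\bigl[X_0,[Y_l^h,Y_i^k]\bigr]-[Y_l^h,Y_i^{k+1}]
$$
yields the result by induction on $h$.
\end{proof}

We turn to the theorem. The implication (iv) $\Rightarrow$ (i) is trivial, and (i) $\Rightarrow$ (ii) is part of Lemma \ref{LEMloeper}.

Let us first remove the potential. Since $(A_0,B_0)$ is controllable and $W\geq0$, the Riccati equation $A_0^*P+PA_0-PB_0B_0^*P+W=0$ has a symmetric solution (see \cite{sontag98}). Along trajectories,
$$
L=\frac12\bigl|u+B_0^*Pw\bigr|^2-\frac{d}{ds}\,\frac12\langle w,Pw\rangle.
$$
Taking $u'=u+B_0^*Pw$ as the control gives a problem with the linear factor $w$, with zero potential, and with cost
\begin{equation}\label{gauge}
c_t'(x,y)=c_t(x,y)+\frac12\langle w(y),Pw(y)\rangle-\frac12\langle w(x),Pw(x)\rangle.
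\end{equation}
This problem satisfies (H2), because $w$ solves a linear equation, so that a bound on $u'$ gives a bound on $u$. It satisfies (H1), because the $C^\infty(M)$-module generated by the Lie algebra in (H1) is unchanged when one of its elements is added to $X_0$. Assertions (ii) and (iii) have the same meaning for both problems.

\medskip
\noindent\textit{Proof of \textup{(ii) $\Rightarrow$ (iii)}.} We may assume that $V=0$. By Theorem \ref{THM1} and Proposition \ref{PROPrigid}, the fields $Y_i^k$ commute on a dense open set, hence on $M$. By (H1), they span $T_xM$ at every point. These properties lift to the universal cover, as do trajectories. So from now on we may assume that $M$ is simply connected.

Let $\mathfrak a$ be the real vector space spanned by the $Y_i^k$. Near any point, there is a chart whose coordinate fields belong to $\mathfrak a$, and in this chart all elements of $\mathfrak a$ have constant coefficients. The zero set of an element of $\mathfrak a$ is thus open and closed. It follows that $\dim\mathfrak a=n$ and that a basis of $\mathfrak a$ is a global commuting frame. The dual forms are closed, hence exact. This gives a local diffeomorphism $\Phi:M\to\R^n$ which sends the elements of $\mathfrak a$ to constant fields.

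Since $X_i\in\mathfrak a$ and $[X_0,\mathfrak a]\subset\mathfrak a$, we have along trajectories
\begin{equation}\label{linearPhi}
\frac{d}{ds}\Phi=A\Phi+a+Bu
\end{equation}
with constant $A,a,B$. The pair $(A,B)$ is controllable because the $Y_i^k$ span $\mathfrak a$. The functions $Y_i^kw$ are constant by (\ref{factor}), so $w$ is an affine function of $\Phi$.

It remains to see that $\Phi$ is bijective. Fix $x_0\in M$. For $z\in\R^n$, let $u^z$ be the control of least norm steering (\ref{linearPhi}) from $\Phi(x_0)$ to $z$ in time $1$. The map $\Psi(z):=\End_1(x_0,u^z)$ is continuous, and $\Phi\circ\Psi=Id$. The image of $\Psi$ is open, since $\Phi$ is a local diffeomorphism. It is closed, being the set of fixed points of $\Psi\circ\Phi$. So it is all of $M$, and $\Psi=\Phi^{-1}$.

\medskip
\noindent\textit{Proof of \textup{(iii) $\Rightarrow$ (iv)}.} This is the argument of \cite{hpr11}. In the global chart, $c'_t(x,y)$ is a positive definite quadratic form evaluated at the difference between $y$ and the image of $x$ by the affine flow of the drift. By (\ref{gauge}),
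$$
c_t(x,y)=\alpha(x)+\beta(y)-\langle x,Ey\rangle
$$
with $E$ invertible. Let $\mu_0,\mu_1$ be as in (TCP). An optimal plan exists, and it is concentrated on a $c_t$-cyclically monotone set. Its image by $(x,y)\mapsto(x,Ey)$ is cyclically monotone, so it is induced by the gradient $\nabla\varphi$ of a convex function which pushes $\mu_0$ to $E_\sharp\mu_1$ \cite{mccann95}. When both measures have smooth positive densities on the whole of $\R^n$, such a gradient is a smooth diffeomorphism of $\R^n$ \cite{cf19}. The same then holds for $T=E^{-1}\nabla\varphi$. \qed

\section{Proof of Theorem \ref{THM3}}\label{SPROOF3}

We construct the blocks of (\ref{triangular}) one at a time. Suppose that, in linear coordinates $x=(x_1,\dots,x_j,z)$, the system reads
\begin{equation}\label{stagej}
\left\{
\begin{array}{l}
\dot x_1=u+f_1(x),\\
\dot x_i=A_ix_{i-1}+f_i(x_i,\dots,x_j,z),\qquad2\leq i\leq j,\\
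\dot z=h(x_j,z),
\end{array}
\right.
\end{equation}
with the $A_i$ surjective. This holds for $j=1$ since $B$ is injective. If the block $z$ is void, we have (\ref{triangular}). Otherwise, we claim that $h$ is affine in $x_j$.

Fix a point $\bar z$ and a linear form $\ell\neq0$ on the $z$-space, and set $g:=\ell\circ h(\cdot,\bar z)$. Consider the \textit{model problem}
\begin{equation}\label{model}
\dot\omega_1=v,\qquad\dot\omega_i=A_i\omega_{i-1}\quad(2\leq i\leq j),\qquad\dot\theta=g(\omega_j),
\end{equation}
where $\theta\in\R$, with Lagrangian $\frac12|v|^2$ and costs $\hat c_\tau$. It satisfies (H2) and has the linear factor $\omega=(\omega_1,\dots,\omega_j)$. Its dimension is in general smaller than $n$. We will show that it nevertheless inherits (A3w).

In what follows $t\to0$ along $(t_k)$ or a subsequence. Set $C_t:=t^{2j-1}c_t$ and
$$
\pi_t(x):=\Bigl(t^{j-1}x_1,\ t^{j-2}x_2,\ \dots,\ x_j,\ \frac{\ell(z-\bar z)}{t}\Bigr).
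$$
For points $x^t\in\R^n$, we write $x^t\rightsquigarrow\hat x$ if $\pi_t(x^t)\to\hat x$ and $z(x^t)\to\bar z$.

\medskip
\noindent\textbf{Fact:} {\it Let $v^t$ be bounded in $L^2(0,1)$. Let $x^t(\cdot)$ be trajectories of \textup{(\ref{stagej})} on $[0,t]$, with controls $t^{-j}v^t(\cdot/t)$, such that $x^t(0)\rightsquigarrow\hat x$. Then:
\begin{itemize}
\item $z$ varies by $O(t)$ along $x^t(\cdot)$;
\item $t^{2j-1}\int_0^tL=\frac12\|v^t\|^2_{L^2}+O(t^2)$;
\item the curve $s\in[0,1]\mapsto\pi_t(x^t(ts))$ is uniformly $o(1)$-close to the trajectory of \textup{(\ref{model})} issued from $\hat x$ with control $v^t$.
\end{itemize}
The same holds with final points instead of initial points.}

\medskip
Indeed, write this curve as $(\omega,\theta)$. Since $f_i$ is Lipschitz and does not involve $x_1,\dots,x_{i-1}$, we have $|f_i|\leq C(1+t^{i-j}|\omega|+|z|)$. Hence $\omega$ solves the equations in (\ref{model}) up to the errors $t^{j-i+1}f_i=O(t(1+|\omega|+|z|))$. The derivative of $z$ in the rescaled time obeys the same bound. By Gronwall's Lemma, $\omega$ and $z$ are bounded, and all these quantities are $O(t)$. It follows that $\dot\theta=\ell(h(\omega_j,z))=g(\omega_j)+o(1)$. Finally $V=O(t^{2-2j})$ along the trajectory, which gives the estimate of the action and proves the fact.

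\medskip
The fact and Proposition \ref{PROPclassical} have two consequences.
\begin{itemize}
\item[(L)] If $x^t\rightsquigarrow\hat x$ and $y^t\rightsquigarrow\hat y$, then $\liminf C_t(x^t,y^t)\geq\hat c_1(\hat x,\hat y)$.
\item[(U)] If $\hat c_1(\hat x,\hat y)<\infty$ and $x^t\rightsquigarrow\hat x$, there are $y^t\rightsquigarrow\hat y$ with $z(y^t)-z(x^t)=O(t)$ and $\limsup C_t^+(x^t,y^t)\leq\hat c_1(\hat x,\hat y)$. Likewise, given $y^t\rightsquigarrow\hat y$, there are $x^t\rightsquigarrow\hat x$ with the same properties.
\end{itemize}
For (L), apply the fact to minimizers and use the lower semicontinuity of $\hat c_1$. For (U), let $v$ be optimal for $\hat c_1(\hat x,\hat y)$. Choose $v^t\to v$ in $L^2$ such that $t^{-j}v^t(\cdot/t)$ is regular for the prescribed end-point, and take the other end-point of its trajectory.

Note also that $c_t^+$ is finite everywhere. Indeed, by controllability, a regular trajectory on $[0,t/2]$ can be continued to any given point at time $t$, and the resulting trajectory is regular.

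\begin{lemma}\label{LEMmodel}
The cost $\hat c_\tau$ satisfies \textup{(A3w)} for every $\tau>0$.
\end{lemma}

\begin{proof}
We have $\hat c_\tau(\hat x,\hat y)=\tau^{1-2j}\hat c_1(\delta_\tau\hat x,\delta_\tau\hat y)$, where $\delta_\tau(\omega,\theta)=(\tau^{j-1}\omega_1,\dots,\omega_j,\theta/\tau)$. So it suffices to verify the hypothesis of Lemma \ref{LEMloeper} for $\hat c_1$. Let $\hat c_1$ be finite and smooth on $U\times U'$, and let $\hat x\in U$, $O\Subset U'$, $\hat y_0\in O$ and $\hat y_1\in U'\setminus\overline O$.

Choose $x^t$ with $\pi_t(x^t)=\hat x$ and $z(x^t)=\bar z+O(t)$, and then $y_i^t\rightsquigarrow\hat y_i$ as in (U). Consider the bounded open subsets of $\R^n$
$$
O_t:=\pi_t^{-1}(O)\cap\bigl\{|z-\bar z|<\sqrt t\bigr\},\qquad
U_t:=\bigl\{|\pi_t|<1/t,\ |z-\bar z|<1\bigr\}.
$$
For $t$ small, we have $x^t\in U_t$, $y_0^t\in O_t$ and $y_1^t\notin\overline{O_t}$. Lemma \ref{LEMtwo} provides points $y^t\in\p O_t$. After extraction, $y^t\rightsquigarrow\hat y\in\overline O$.

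Let $\hat x'\in U$. By the second part of (U), there are $x'^t\rightsquigarrow\hat x'$ with $\limsup C_t^+(x'^t,y^t)\leq\hat c_1(\hat x',\hat y)$. These points lie in $U_t$ for $t$ small. So for some $i=i(t)$,
\begin{equation}\label{rescaled}
C_t(x^t,y^t)+C_t(x'^t,y_i^t)\leq C_t^+(x^t,y_i^t)+C_t^+(x'^t,y^t).
\end{equation}
The right-hand side is bounded, hence so is $C_t(x^t,y^t)$. The fact then gives $z(y^t)=\bar z+O(t)$. Since $y^t\notin O_t$, this forces $\pi_t(y^t)\notin O$, and so $\hat y\in\p O$.

Finally, pass to the limit in (\ref{rescaled}) along a subsequence on which $i$ is constant. By (L),
$$
\hat c_1(\hat x,\hat y)+\hat c_1(\hat x',\hat y_i)\leq\hat c_1(\hat x,\hat y_i)+\hat c_1(\hat x',\hat y).
$$
As $\hat y$ does not depend on $\hat x'$, this is (\ref{loeper}).
\end{proof}

Let $\Omega=\{(\omega,\theta)\,\vert\,dg(\omega_j)\neq0\}$. Every trajectory of (\ref{model}) starting in $\Omega$ is regular. Indeed, in the linearized system, $\delta\omega$ obeys a controllable linear equation and $\delta\dot\theta=dg(\omega_j)\,\delta\omega_j$. Since $A_j\cdots A_2$ is onto, $\delta\omega_j$ can be made equal to any smooth function compactly supported in the open time interval, with all the $\delta\omega_i$ compactly supported too. This allows us to change the final value of $\theta$ alone.

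By Lemma \ref{LEMmodel} and Proposition \ref{PROPrigid}, the fields $Y_i^k$ of the model commute on $\Omega$. Let $a_1,\dots,a_m$ be the columns of $A_j\cdots A_2$ (of $I_m$ if $j=1$); they span the $\omega_j$-space. Then
$$
Y_i^{j-1}=(-1)^{j-1}\,a_i\cdot\p_{\omega_j},\qquad Y_i^{j}=(-1)^j\,dg(\omega_j)(a_i)\,\p_\theta .
$$
So $[Y_l^{j-1},Y_i^j]=0$ means that $\nabla^2g=0$ wherever $dg\neq0$. Each nonzero level set of $dg$ is then open and closed, and $g$ is affine. As $\ell$ and $\bar z$ were arbitrary, the claim is proved:
$$
h(x_j,z)=h_0(z)+h_1(z)\,x_j .
$$

Since $h$ is Lipschitz in $z$ uniformly in $x_j$, the matrix $h_1$ is constant. It is not zero, for otherwise $z$ would not be controllable. Split $z=(x_{j+1},z')$ linearly so that the image of $h_1$ is $\{z'=0\}$. This gives (\ref{stagej}) with $j+1$ in place of $j$. After finitely many steps we reach (\ref{triangular}).

To linearize (\ref{triangular}), let $R_i$ be a right inverse of $A_i$. For $i=r,r-1,\dots,2$ in turn, replace $x_{i-1}$ by $x_{i-1}+R_if_i(x_i,\dots,x_r)$. Each substitution is a diffeomorphism of $\R^n$. It removes $f_i$ and preserves the form (\ref{triangular}), with new functions $f_1,\dots,f_{i-1}$. The feedback $u=v-f_1(x)$ removes the last term. \qed

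\section{Examples}\label{SEX}

\subsection{Three classical costs}

In this subsection $V=0$. If $X_0=0$, then $D_j=D_1$ for all $j\geq1$. So Theorem \ref{THM1} excludes (TCP) for the squared distance of any complete sub-Riemannian structure of rank less than $n$.

Euler's elastic energy is the cost of the system $\dot q=(\cos\theta,\sin\theta)$, $\dot\theta=u$ on $\R^2\times S^1$. Here $[X_1,Y^1_1]=X_0$ lies nowhere in $D_2$. So (TCP) fails for all small $t$.

Finally, consider $\dot q=g(w)$, $\dot w=u$ on $\R^m\times\R^m$, where the velocity $g$ is a local diffeomorphism of the momentum $w$. The relations (\ref{bracketsTHM1}) hold. However $[X_l,Y_i^1]=-\p_l\p_ig\cdot\p_q$, so by Theorem \ref{THM2}, (TCP) holds for arbitrarily small $t$ if and only if $g$ is affine. It thus holds for the Newtonian law $g(w)=w$, and fails for the relativistic law $g(w)=w/\sqrt{1+|w|^2}$.

\subsection{The case $\dot w=u$, $\dot z=w+w^3$}\label{SEXstrict}

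Take $V=0$. As just seen, (TCP) fails for small $t$, hence for all $t$ by the scaling $(w,z)\mapsto(w,z/t)$. We show that the inequality (\ref{A3w}) is nevertheless \textit{strict} at the pair $(0,0)\in\R^2\times\R^2$, for all nonzero $\xi,\eta$ with $\eta(\xi)=0$. This is the strong Ma--Trudinger--Wang condition, and it persists near that pair. By scaling, we may work on the time interval $[-1,1]$.

The pair is smooth by Lemma \ref{LEMgram} with $\phi=0$. The cost is even, so its Taylor expansion starts with $c^{(2)}+c^{(4)}$. The quadratic part is the cost of $\dot w=u$, $\dot z=w$. Its minimizers $w(\cdot)$ are polynomials of degree at most two, and the multiplier of the constraint on $\int w$ is $-\ddot w$. Perturbing this constraint gives $c^{(4)}=\ddot w\int w^3$.

Let $J$ and $K$ be the polynomials associated with the boundary data $(\xi,0)$ and $(0,d\mathsf y(\eta))$. Since the third derivatives of $c$ vanish, the left-hand side of (\ref{A3w}) equals
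$$
12\Bigl(\ddot J\int_{-1}^1JK^2+\ddot K\int_{-1}^1J^2K\Bigr).
$$
The condition $\eta(\xi)=0$ reads $\int\dot J\dot K=0$. So, up to a factor in $K$,
$$
J=a(s-1)+\frac b2(s^2-1),\qquad K=b(s+1)-\frac{3a}2(s^2-1).
$$
With $\rho=3a^2+b^2$, the expression above becomes
$$
-\frac{16}{35}\Bigl(21\rho^2+98\,\rho\,ab+96\,a^2b^2\Bigr).
$$
Now $|ab|\leq\rho/(2\sqrt3)$, and the minimum of $21+98\tau+96\tau^2$ for $|\tau|\leq1/(2\sqrt3)$ is $29-49/\sqrt3>0$. This proves the strict inequality.

\subsection{The case $\ddot q=g(q)+u$}\label{SEXpendulum}

Let $g:\R\to\R$ be smooth and Lipschitz, and let $V=0$. This system has the form (\ref{triangular}). We show that (TCP) along a sequence $t_k\to0$ still forces $g$ to be affine, which excludes the pendulum.

In the coordinates $(q,t\dot q)$, the cost $t^3c_t$ is the minimum of $\frac12\int_0^1(\ddot q-\varepsilon g(q))^2$, with $\varepsilon=t^2$. By the implicit function theorem, it is smooth in $\varepsilon$ and in the boundary data, for $\varepsilon$ small and bounded data. Up to functions of one end-point only, it equals
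$$
\frac12\int_0^1\ddot q^{\,2}+\varepsilon\int_0^1g'(q)\,\dot q^2+O(\varepsilon^2),
$$
where $q$ is now the cubic interpolating the data.

The first term is quadratic. So, up to $O(\varepsilon^2)$, the left-hand side of (\ref{A3w}) is a mixed fourth derivative of the second term. We evaluate it at the constant curve $q_0$, in the directions $J=(1-s)^2$ and $K=3s^2-2s^3$, which satisfy the orthogonality condition $\int\ddot J\ddot K=0$. We find
$$
2\varepsilon\,g'''(q_0)\int_0^1\bigl(J^2\dot K^2+4JK\dot J\dot K+\dot J^2K^2\bigr)=-\frac{62}{315}\,\varepsilon\,g'''(q_0).
$$
Hence $g'''\geq0$ on $\R$. The function $g'$ is convex and bounded, so it is constant.

\section{Final comments}\label{SCOM}

Some structural assumption is needed in order to conclude that the system is linear. The round sphere, generated by the gradients of the coordinate functions, satisfies (H1), (H2) and (TCP) \cite{loeper11}. The example of Section \ref{SEXstrict} shows moreover that Theorem \ref{THM2} has no local version. In low codimension, Theorem \ref{THM1} alone gives a linearization result. If $X_1,\dots,X_m$ are independent and $n\leq m+2$, then (\ref{bracketsTHM1}) makes every $D_j$ involutive. The system is then locally feedback linearizable on $\Omega$, by the criterion of Jakubczyk and Respondek \cite{jr80}.

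Several tools come from earlier work. Lemmas \ref{LEMtwo} and \ref{LEMloeper} adapt the arguments of \cite{loeper09,frv11}. Ample extremals and the small-time study of the Hessian of the cost come from \cite{abr18}, where the sub-Riemannian case of Lemma \ref{LEMample} is proved by nilpotent approximation. The passage from commuting brackets to linear coordinates is classical \cite{krener73,nvds90}. Lemma \ref{LEMmodel} combines a limit and a quotient. In Riemannian geometry, the stability of the Ma--Trudinger--Wang condition under these two operations was studied in \cite{villani08} and \cite{km12} respectively.

Two questions are left open. First, our proofs use a sequence of horizons tending to zero, and we do not know whether a single horizon suffices in Theorem \ref{THM2}. Second, Theorem \ref{THM3} determines the dynamics up to feedback but does not determine the Lagrangian, and Section \ref{SEXpendulum} shows that the form (\ref{triangular}) is not sufficient for (TCP). It is natural to ask whether, under the hypotheses of that theorem and for $n\geq2$, the problem must be LQ up to a change of coordinates and the addition of a total derivative to $L$.

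\end{document}
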